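# Sharp curvature conditions for the global convergence of a derivative-free trust-region algorithm with convex constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Derivative-free optimization; Convex constrained optimization; Trust region; Unbounded model Hessians

## Abstract

We study the derivative-free trust-region algorithm of Conejo, Karas, Pedroso, Ribeiro and Sachine for minimization over a closed convex set. We allow steps to be accepted on simple decrease, the objective to be only continuously differentiable, and the model gradients to be only asymptotically accurate along feasible steps. The model Hessians may be unbounded: their norms may be $O(\mu_k+1/\Delta_k)$ and their negative parts $O(\mu_k)+o(1/\Delta_k)$, where $\Delta_k$ is the radius and $\mu_k\geqslant1$ is nondecreasing. For this class we determine exactly when all accumulation points are guaranteed to be stationary. If the radius may be enlarged, the condition is that $(\mu_k)$ be bounded. If it is never enlarged, the condition is $\mu_k=O(k^{1/3})$. If one more test on the radius is added to the algorithm, the condition becomes $\sum_k1/\mu_k=\infty$.

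## 1. Introduction

This paper concerns derivative-free trust-region methods for the problem

$$\begin{aligned}&\text{minimize}\quad f(x),\\&\text{subject to}\quad x\in\Omega,\end{aligned}\tag{1}$$

in which the set $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\to\mathbb R$ is differentiable but known only through its values. With $P_\Omega$ the projection onto $\Omega$, a feasible point $x$ is stationary when

$$\pi_f(x)=\|P_\Omega(x-\nabla f(x))-x\|\tag{2}$$

vanishes.

Conejo, Karas, Pedroso, Ribeiro and Sachine [3] proposed an algorithm for (1) that uses, at the iterate $x^k$, a quadratic model with gradient $g^k$ and Hessian $G_k$ in a ball of radius $\Delta_k$. Their hypotheses are the following.

- **H1.** $\nabla f$ is Lipschitz continuous on $\Omega$.
- **H2.** $f$ is bounded below on $\Omega$.
- **H3.** The sequence $(\|G_k\|)$ is bounded.
- **H4.** $\|g^k-\nabla f(x^k)\|$ is at most a constant multiple of $\Delta_k$.

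Their main result [3, Theorem 3.5] depends on the threshold $\eta$ for accepting a step. It gives $\pi_f(x^k)\to0$ when $\eta>0$, and $\liminf\pi_f(x^k)=0$ when $\eta=0$.

Hough and Roberts [10] and Roberts [15] later treated models built from feasible points only, with $\pi_f$ replaced by a related measure. They obtained lim-type convergence and an $O(\varepsilon^{-2})$ complexity bound. Davar and Grapiglia [7] proved an $O(n\varepsilon^{-2})$ evaluation bound for a finite-difference method. These analyses keep the Lipschitz gradient, the bounded Hessians and a positive acceptance threshold. Without constraints, Conn, Scheinberg and Vicente [6] showed that a criticality step makes lim-type convergence compatible with simple decrease, whereas Yuan [20] showed that the classical method can fail in this respect. Curvature bounds that grow as the radius shrinks appear in the unconstrained methods of [11], of order $\Delta_k^{-q}$ with $q<1$, and of [8], of order $o(1/\Delta_k)$.

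Hessians that grow with the iteration counter have been studied mostly for methods that use derivatives. Let $\mu_k$ be a nondecreasing bound on their norms. Following Powell [12,13], the condition $\sum_k1/\mu_k=\infty$ is known to give liminf-type convergence, also under convex constraints [4,18]. Recent treatments, including complexity bounds, are [9,14]. To prove that every accumulation point is stationary, [4] and [5, Section 8.4] assume in addition that the curvature bound multiplied by $f(x^k)-f(x^{k+1})$ tends to zero. This is an assumption about how the run turns out. We are not aware of an earlier result that determines which growth of the Hessians guarantees the conclusion for a derivative-free method.

We settle this question for the algorithm of [3]. We take any $\eta\geqslant0$, replace H1 by continuity of $\nabla f$, and replace H4 by accuracy along feasible steps, with no prescribed rate. In place of H3, the eigenvalues of $G_k$ need only lie between $-O(\mu_k)-o(1/\Delta_k)$ and $O(\mu_k+1/\Delta_k)$. In this class, stationarity of all accumulation points is guaranteed if and only if the corresponding condition below holds.

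| Algorithm | Condition on $(\mu_k)$ |
|---|---|
| that of [3], with enlargement factor $\tau_2>1$ | $\mu_k=O(1)$ |
| that of [3], with $\tau_2=1$ | $\mu_k=O(k^{1/3})$ |
| that of [3] with an added test $\Delta_k\leqslant\kappa/\mu_k$, any $\tau_2\geqslant 1$ | $\sum_k1/\mu_k=\infty$ |

In each case the condition also gives $\pi_f(x^k)\to0$ if $f$ is bounded below and $\nabla f$ is uniformly continuous on $\Omega$. In particular, under H1–H4 the full limit holds for $\eta=0$ too. We also show that neither of the orders $O(1/\Delta_k)$ and $o(1/\Delta_k)$ can be relaxed.

Section 2 describes the algorithm, Section 3 proves convergence, Section 4 shows that the conditions on the Hessians are sharp, and Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

## 2. The algorithm

The model at $x^k\in\Omega$ and its stationarity measure are

$$Q_k(d)=f(x^k)+(g^k)^Td+\tfrac12d^TG_kd,\qquad \pi_k=\|P_\Omega(x^k-g^k)-x^k\|,$$

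with $G_k$ symmetric. A trial step $d^k$ is a feasible point of the subproblem

$$\text{minimize}\quad Q_k(d)\qquad\text{subject to}\quad x^k+d\in\Omega,\quad\|d\|\leqslant\Delta_k\tag{3}$$

that satisfies the efficiency condition of [3],

$$Q_k(0)-Q_k(d^k)\geqslant c_1\pi_k\min\left\{\frac{\pi_k}{1+\|G_k\|},\Delta_k,1\right\},\tag{4}$$

for a fixed $c_1>0$. Its quality is measured by

$$\gamma_k=\frac{f(x^k)-f(x^k+d^k)}{Q_k(0)-Q_k(d^k)}.\tag{5}$$

The following scheme is the algorithm of [3] with two optional features.

**Algorithm 1.**

Data: $x^0\in\Omega$, $\alpha>0$, $\Delta_0>0$, $0<\tau_1<1\leqslant\tau_2$, $0\leqslant\eta<\eta_1<1$, $\eta_2\geqslant\eta_1$, $\kappa\in(0,\infty]$, $c_3\geqslant1$, $\mu_{-1}=1$.

For $k=0,1,2,\dots$

1. Build $Q_k$ and choose $\mu_k\geqslant\mu_{k-1}$.
2. If $\Delta_k>\min\{\alpha\pi_k,\kappa/\mu_k\}$, set $y^k=x^k$ and $\Delta_{k+1}=\tau_1\Delta_k$, and go to Step 4.
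3. Compute a trial step $d^k$. Set $y^k=x^k+d^k$ if $\gamma_k>\eta$, and $y^k=x^k$ otherwise. Set
$$\Delta_{k+1}=\begin{cases}\tau_1\Delta_k&\text{if }\gamma_k<\eta_1,\\ \tau_2\Delta_k&\text{if }\gamma_k>\eta_2\text{ and }\|d^k\|=\Delta_k,\\ \Delta_k&\text{otherwise.}\end{cases}$$
4. Choose $x^{k+1}\in\Omega$ with $f(x^{k+1})\leqslant f(y^k)$ and $\|x^{k+1}-x^k\|\leqslant c_3\Delta_k$.

The choices $\kappa=\infty$ and $x^{k+1}=y^k$ give exactly the algorithm of [3]. The numbers $\mu_k$ then have no effect on the iterates and serve only in the analysis. When $\kappa<\infty$, one possible choice is $\mu_k=1+\max_{j\leqslant k}\|G_j\|$. Step 4 permits a move to a better point found nearby, such as an interpolation point. For moves to better points, [3] records only a liminf-type result.

Step 3 is reached only when $\pi_k\geqslant\Delta_k/\alpha>0$. Hence the denominator in (5) is positive, and $(f(x^k))$ is nonincreasing.

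## 3. Convergence

Consider an infinite run of Algorithm 1. In the hypotheses below, $c_2>0$ is a constant and $\omega:(0,\infty)\to[0,\infty)$ is a function with $\omega(t)\to0$ as $t\to0$. The algorithm uses neither of them.

**A1.** The gradient $\nabla f$ is continuous on $\Omega$.

**A2.** The sequence $(f(x^k))$ is bounded below. Its limit is denoted by $f_*$.

**A3.** For all $k$,
$$\|G_k\|\leqslant c_2\left(\mu_k+\frac1{\Delta_k}\right)\qquad\text{and}\qquad\lambda_{\min}(G_k)\geqslant-c_2\mu_k-\frac{\omega(\Delta_k)}{\Delta_k}.$$

**A4.** For all $k$ and all $d$ feasible for (3),
$$|(g^k-\nabla f(x^k))^Td|\leqslant\omega(\Delta_k)\Delta_k.$$

**A5.** At least one of the following holds:

- (a) $(\mu_k)$ is bounded;
- (b) $\mu_k=O(k^{1/3})$ and the radius is enlarged only finitely often, as happens when $\tau_2=1$;
- (c) $\kappa<\infty$ and $\sum_k1/\mu_k=\infty$.

Hypotheses H1–H4 imply A1–A4 and A5(a), with $\mu_k=1$ and $\omega$ linear. Hypothesis A2 is automatic if $(x^k)$ has an accumulation point. The idea of requiring accuracy only along feasible steps comes from [10], and a radius that is eventually never enlarged is also assumed in [2]. Each alternative in A5 implies $\sum_k1/\mu_k=\infty$.

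The terms in $1/\Delta_k$ arise naturally once H1 is dropped. Suppose that $\nabla f$ is uniformly continuous on $\mathbb R^n$, with modulus $\omega_f$. Central differences of step $\Delta_k$ give a gradient with error at most $\sqrt n\,\omega_f(\Delta_k)$ and a diagonal Hessian with norm at most $2\omega_f(\Delta_k)/\Delta_k$. Since $\omega_f(t)\leqslant\omega_f(1)(1+t)$, these models satisfy A3 and A4 with $\mu_k=1$. They need not satisfy H3: for $f(x)=|x|^{3/2}$ and $x^k=0$ one finds $G_k=2\Delta_k^{-1/2}$.

The analysis uses the notation

$$\mathcal S=\{k\mid\text{Step 3 is executed and }\gamma_k\geqslant\eta_1\},\qquad\theta_k=\mu_k\Delta_k,\qquad c_4=1+c_2.$$

For $k\in\mathcal S$ the trial step is accepted, whatever the value of $\eta$. Moreover,

$$\Delta_k\leqslant\Delta_{k+1}\leqslant\tau_2\Delta_k\quad(k\in\mathcal S),\qquad\Delta_{k+1}=\tau_1\Delta_k\quad(k\notin\mathcal S).\tag{6}$$

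Since $\mu_k\geqslant1$, A3 gives $1+\|G_k\|\leqslant c_4(1+\theta_k)/\Delta_k$. Thus every trial step satisfies

$$Q_k(0)-Q_k(d^k)\geqslant c_1\pi_k\min\left\{\frac{\pi_k\Delta_k}{c_4(1+\theta_k)},\Delta_k,1\right\}.\tag{7}$$

We first show that the radius tends to zero fast enough to offset the growth of $\mu_k$. This is where the exponent $1/3$ enters.

**Lemma 3.1.** *Under A2, A3 and A5, we have $\Delta_k\to0$, and there is $\Theta>0$ such that $\theta_k\leqslant\Theta$ for all $k\in\mathcal S$.*

**Proof.** Put

$$a_k=\frac{\Delta_k^3}{1+\theta_k}=\frac{\Delta_k^2}{\mu_k+1/\Delta_k}.$$

For $k\in\mathcal S$ we have $\pi_k\geqslant\Delta_k/\alpha$, so (7) yields

$$f(x^k)-f(x^{k+1})\geqslant\frac{\eta_1c_1}{\alpha}\min\left\{\frac{a_k}{\alpha c_4},\Delta_k^2,\Delta_k\right\}.$$

By A2,

$$\sum_{k\in\mathcal S}\min\{a_k,\Delta_k^2,\Delta_k\}<\infty.\tag{8}$$

*Cases (a) and (c).* In case (a), $a_k\geqslant\Delta_k^3/(1+\bar\mu\Delta_k)$, where $\bar\mu=\sup_k\mu_k$. In case (c), Step 2 ensures $\theta_k\leqslant\kappa$ for $k\in\mathcal S$, and so $a_k\geqslant\Delta_k^3/(1+\kappa)$ for these $k$. Both lower bounds are positive increasing functions of $\Delta_k$.

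If $\mathcal S$ is finite, then $\Delta_k\to0$ by (6). Otherwise, (8) shows that $\Delta_k\to0$ along $\mathcal S$. By (6), $\Delta_k\leqslant\tau_2\Delta_\ell$, where $\ell$ is the largest element of $\mathcal S$ smaller than $k$. Hence the whole sequence tends to zero. We can take $\Theta=\bar\mu\sup_k\Delta_k$ in case (a) and $\Theta=\kappa$ in case (c).

*Case (b).* Let $(\Delta_k)$ be nonincreasing from the index $k_0$ on. The radii are then bounded and $a_k\leqslant\Delta_k^3$, so (8) implies $\sum_{k\in\mathcal S}a_k<\infty$. Each iteration outside $\mathcal S$ multiplies the radius by $\tau_1$, so

$$\sum_{k\geqslant k_0,\ k\notin\mathcal S}a_k\leqslant\frac{\Delta_{k_0}^3}{1-\tau_1^3}.$$

Therefore $(a_k)$ is summable. It is also nonincreasing for $k\geqslant k_0$, by the second expression for $a_k$. It follows that $(k-k_0+1)a_k\leqslant\sum_ja_j$, that is, $a_k=O(1/k)$. Consequently

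$$\frac{\theta_k^3}{1+\theta_k}=\mu_k^3a_k=O(1).$$

Thus $(\theta_k)$ is bounded, and $\Delta_k^3=(1+\theta_k)a_k\to0$. □

Hypothesis A4 does not bound $\|g^k-\nabla f(x^k)\|$. It is nevertheless enough for the model to detect nonstationarity.

**Lemma 3.2.** *Assume A4 and let $\varepsilon>0$. If $\pi_f(x^k)\geqslant2\varepsilon$, $\Delta_k\leqslant\varepsilon$ and $\omega(\Delta_k)<\varepsilon/3$, then $\pi_k\geqslant\varepsilon$.*

**Proof.** Let $e=g^k-\nabla f(x^k)$. Since $\Omega$ is convex, a step $d$ with $x^k+d\in\Omega$ remains feasible when shortened. Hence A4 gives

$$|e^Td|\leqslant\omega(\Delta_k)\max\{\Delta_k,\|d\|\}\qquad\text{whenever }x^k+d\in\Omega.$$

Set $p=P_\Omega(x^k-g^k)-x^k$ and $q=P_\Omega(x^k-\nabla f(x^k))-x^k$. Firm nonexpansiveness of the projection gives $\|p-q\|^2\leqslant-e^T(p-q)$. Suppose that $\|p\|<\varepsilon$. As $\|q\|\geqslant2\varepsilon$,

$$\tfrac14\|q\|^2\leqslant\|p-q\|^2\leqslant\omega(\Delta_k)(\varepsilon+\|q\|)\leqslant\tfrac32\omega(\Delta_k)\|q\|.$$

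Then $\|q\|\leqslant6\omega(\Delta_k)<2\varepsilon$, a contradiction. □

The next lemma is the counterpart of [3, Lemma 3.1]. The role of the Lipschitz constant is played by

$$\nu_k=\max\{\|\nabla f(y)-\nabla f(x^k)\|\mid y\in\Omega,\ \|y-x^k\|\leqslant\Delta_k\}.$$

**Lemma 3.3.** *Assume A1, A3 and A4. For each $\varepsilon>0$ there is $\delta>0$ such that $k\in\mathcal S$ whenever $\pi_k\geqslant\varepsilon$ and $\max\{\theta_k,\omega(\Delta_k),\nu_k\}\leqslant\delta$.*

**Proof.** Define

$$b=c_1\varepsilon\min\left\{\frac{\varepsilon}{2c_4},1\right\},\qquad\delta=\min\left\{1,\alpha\varepsilon,\kappa,\frac{(1-\eta_1)b}{3+c_2}\right\}.$$

Since $\Delta_k\leqslant\theta_k\leqslant\delta$, Step 3 is executed, and (7) gives $Q_k(0)-Q_k(d^k)\geqslant b\Delta_k$. By the mean value theorem, A4 and the eigenvalue bound in A3,

$$\begin{aligned}f(x^k+d^k)-Q_k(d^k)&=f(x^k+d^k)-f(x^k)-(g^k)^Td^k-\tfrac12(d^k)^TG_kd^k\\&\leqslant\nu_k\Delta_k+\omega(\Delta_k)\Delta_k+\tfrac12\big(c_2\theta_k+\omega(\Delta_k)\big)\Delta_k\\&\leqslant(3+c_2)\delta\Delta_k.\end{aligned}$$

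Dividing by $Q_k(0)-Q_k(d^k)$, we obtain $1-\gamma_k\leqslant1-\eta_1$. □

We now bound the sum of the radii over a stretch of iterations that stay away from stationarity. The bound includes accepted steps outside $\mathcal S$, which may bring almost no decrease. For this reason no assumption on $\eta$ is needed. Estimating all radii by the successful ones is a device of Powell [12].

**Lemma 3.4.** *Assume A2–A5. For each $\varepsilon>0$ there are $k_\varepsilon\in\mathbb N$ and $C_\varepsilon>0$ with the following property. If $k_\varepsilon\leqslant k\leqslant\ell$ and $\pi_f(x^j)\geqslant2\varepsilon$ for $j=k,\dots,\ell$, then*

$$\sum_{j=k}^{\ell}\Delta_j\leqslant C_\varepsilon\big(\Delta_k+f(x^k)-f_*\big).\tag{9}$$

**Proof.** By Lemmas 3.1 and 3.2, we can choose $k_\varepsilon$ so that all the indices $j$ in question satisfy $\pi_j\geqslant\varepsilon$ and $\Delta_j\leqslant1$. For those in $\mathcal S$, (7) and $\theta_j\leqslant\Theta$ give

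$$f(x^j)-f(x^{j+1})\geqslant c\,\Delta_j,\qquad c=\eta_1c_1\varepsilon\min\left\{\frac{\varepsilon}{c_4(1+\Theta)},1\right\}.$$

Using (6), we get

$$\sum_{j=k}^{\ell}\Delta_j-\Delta_k\leqslant\sum_{j=k}^{\ell}\Delta_{j+1}\leqslant\tau_1\sum_{j=k}^{\ell}\Delta_j+\tau_2\sum_{\substack{k\leqslant j\leqslant\ell\\ j\in\mathcal S}}\Delta_j\leqslant\tau_1\sum_{j=k}^{\ell}\Delta_j+\frac{\tau_2}{c}\big(f(x^k)-f_*\big).$$

This is (9) with $C_\varepsilon=\max\{1,\tau_2/c\}/(1-\tau_1)$. □

The last lemma adapts the classical argument that the iterates must leave a ball around a nonstationary point [16].

**Lemma 3.5.** *Assume A1–A5. Let $\mathcal K\subset\mathbb N$ be infinite, and suppose that for some $r>0$ the gradient is uniformly continuous on*

$$U_r=\{y\in\Omega\mid\|y-x^k\|\leqslant r\text{ for some }k\in\mathcal K\}.$$

*Then $\pi_f(x^k)\to0$ along $\mathcal K$.*

**Proof.** Suppose not. Passing to an infinite subset of $\mathcal K$, we may assume that $\pi_f(x^k)\geqslant3\varepsilon>0$ for all $k\in\mathcal K$. The projection is nonexpansive, so

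$$|\pi_f(x)-\pi_f(y)|\leqslant2\|x-y\|+\|\nabla f(x)-\nabla f(y)\|.\tag{10}$$

Hence there is $\rho\in(0,r/2]$ such that $\pi_f\geqslant2\varepsilon$ on $U_\rho$. By Lemma 3.1 and A2, we can fix $k\in\mathcal K$ with $k\geqslant k_\varepsilon$ and

$$c_3C_\varepsilon\big(\Delta_k+f(x^k)-f_*\big)\leqslant\rho.$$

If $x^k,\dots,x^\ell\in U_\rho$, then (9) gives $\|x^{\ell+1}-x^k\|\leqslant c_3\sum_{j=k}^{\ell}\Delta_j\leqslant\rho$, so $x^{\ell+1}\in U_\rho$. By induction, $x^j\in U_\rho$ for all $j\geqslant k$. Letting $\ell\to\infty$ in (9), we obtain

$$\sum_j\Delta_j<\infty.\tag{11}$$

For large $j$ we have $\pi_j\geqslant\varepsilon$ by Lemma 3.2, and the feasible part of the trust region lies in $U_r$. Thus $\nu_j\to0$, and also $\omega(\Delta_j)\to0$. By Lemma 3.3, there are $\delta>0$ and $j_0$ such that $j\in\mathcal S$ whenever $j\geqslant j_0$ and $\theta_j\leqslant\delta$.

Let $j\geqslant j_0$, and recall that $(\mu_j)$ is nondecreasing. By (6), $\theta_{j+1}\geqslant\theta_j$ if $\theta_j\leqslant\delta$, and $\theta_{j+1}\geqslant\tau_1\theta_j>\tau_1\delta$ otherwise. Therefore

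$$\Delta_j=\frac{\theta_j}{\mu_j}\geqslant\frac{\min\{\theta_{j_0},\tau_1\delta\}}{\mu_j}\qquad\text{for all }j\geqslant j_0.$$

Since $\sum_j1/\mu_j=\infty$, this contradicts (11). □

The convergence theorem follows from the last two lemmas.

**Theorem 3.6.** *Assume A1–A5, and let $\eta\in[0,\eta_1)$ be arbitrary.*

(i) *Every accumulation point of $(x^k)$ is stationary, and $\liminf_{k\to\infty}\pi_f(x^k)=0$.*

(ii) *If $\nabla f$ is uniformly continuous on $\Omega$, or if $(x^k)$ is bounded, then*

$$\lim_{k\to\infty}\|P_\Omega(x^k-\nabla f(x^k))-x^k\|=0.$$

**Proof.** (i) Let $x^k\to x^*$ along $\mathcal K$. The set $U_1$ lies in a compact subset of $\Omega$, on which $\nabla f$ is uniformly continuous. Lemma 3.5 and (10) give $\pi_f(x^*)=0$.

Now suppose that $\pi_f(x^k)\geqslant2\varepsilon>0$ for all large $k$. By Lemma 3.4 the radii are summable, so $(x^k)$ converges. By (10) its limit is not stationary, contrary to what was just proved.

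(ii) Under either assumption, Lemma 3.5 applies with $\mathcal K=\mathbb N$ and $r=1$. □

## 4. Sharpness

We now show that the conditions on the Hessians cannot be weakened. In this section $x^{k+1}=y^k$, every trial step is the exact solution of (3), and (4) holds with $c_1=1/2$. The parameters $\alpha,\Delta_0,\tau_1,\tau_2,\eta,\eta_1,\eta_2$ are arbitrary unless stated otherwise, and $(\mu_k)$ is a prescribed nondecreasing sequence with $\mu_0\geqslant1$.

Two obstructions already occur in one variable. The first is the familiar one behind Powell's condition [13].

**Lemma 4.1.** *Let $\Omega=[0,\infty)$ and $\kappa\in(0,\infty]$. In each case below there are a linear objective, bounded below on $\Omega$, and a run with exact gradients that converges to a nonstationary point:*

(i) *$G_k=\mu_k$, where $\sum_k1/\mu_k<\infty$;*

(ii) *$G_k=-c/\Delta_k$, where $c>0$ is any constant.*

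**Proof.** Take $f(x)=\varepsilon x$ with $\varepsilon>0$. Its only stationary point is $0$, and the iterates are nonincreasing.

(i) Let $\varepsilon=1$ and $x^0>1+\sum_k1/\mu_k$. By induction $x^k>1$ for all $k$, because each trial step is $d^k=-\min\{1/\mu_k,\Delta_k\}$. Its model decrease is at least $|d^k|/2$, so (4) holds.

(ii) Choose $\varepsilon$ with $\varepsilon/(\varepsilon+c/2)<\eta_1$, and let $x^0>\varepsilon+\Delta_0/(1-\tau_1)$. As long as $x^k>\varepsilon+\Delta_k$, each trial step is $d^k=-\Delta_k$. Its model decrease is $(\varepsilon+c/2)\Delta_k$, so (4) holds and $\gamma_k<\eta_1$. By induction, $\Delta_k=\tau_1^k\Delta_0$ and $x^k>\varepsilon+\Delta_k$ for all $k$. □

The remaining examples have $\kappa=\infty$ and share one objective function. It is built from a function that is nonconstant on an arc of critical points, a phenomenon discovered by Whitney [19]. We use two classical results.

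By Assouad's embedding theorem [1], there are $m\in\mathbb N$, $a\geqslant1$ and $\xi:[0,1]\to\mathbb R^m$ such that

$$a^{-1}|t-t'|^{1/2}\leqslant\|\xi(t)-\xi(t')\|\leqslant a|t-t'|^{1/2}.$$

Whitney's extension theorem [17, Chapter VI, Theorem 4] has the following special case. If $E\subset\mathbb R^m$ is compact and $h:E\to\mathbb R$ satisfies $|h(u)-h(u')|\leqslant M\|u-u'\|^2$, then $h$ extends to a differentiable function on $\mathbb R^m$ whose gradient is Lipschitz continuous and vanishes on $E$. Applying this with $E=\xi([0,1])$ and $M=a^2$, we obtain such a function with

$$h(\xi(t))=t,\qquad\nabla h(\xi(t))=0\qquad(0\leqslant t\leqslant1).$$

Let $\Omega=\mathbb R^{m+3}$, with points written as $x=(u,s,w,v)$, $u\in\mathbb R^m$. Define the compact convex set

$$D=\operatorname{conv}(E)\times[0,1]\times[0,1]\times\{0\}.$$

Let $f$ be the product of $(1-s)h(u)+sw$ and a smooth compactly supported function equal to $1$ near $D$. Then $f$ satisfies H1, with some constant $L$, and H2. On $D$,

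$$f(x)=(1-s)h(u)+sw,\qquad\nabla f(x)=\big((1-s)\nabla h(u),\ w-h(u),\ s,\ 0\big).\tag{12}$$

In particular, no point of $D$ with $s=1$ is stationary. The points $p(t)=(\xi(t),0,t,0)$ satisfy $f(p(t))=t$ and $\nabla f(p(t))=0$. With $A=a^2+1$,

$$A^{-1}|t-t'|\leqslant\|p(t)-p(t')\|^2\leqslant A|t-t'|.\tag{13}$$

The next lemma shows that every descent step in $D$ that fits in the trust region is the Newton step of a model satisfying H4. Put $c_5=L/2+1/\alpha$ and $c_6=2(1+\eta_2)(1+c_5^2)$.

**Lemma 4.2.** *Let $x^k,z\in D$ satisfy $\|z-x^k\|\leqslant\Delta_k$ and $r=f(x^k)-f(z)>0$. There is a model with $G_k$ positive definite and*

$$\|g^k-\nabla f(x^k)\|\leqslant c_5\Delta_k,\qquad\|G_k\|\leqslant1+c_6\frac{\|\nabla f(x^k)\|^2+\Delta_k^2}{r},\tag{14}$$

*for which $x^{k+1}=z$. The radius is unchanged if $\|z-x^k\|<\Delta_k$. It is multiplied by $\tau_2$ if $\|z-x^k\|=\Delta_k$ and $\nabla f(x^k)=0$.*

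**Proof.** Let $d=z-x^k$ and

$$\psi=\frac{f(z)-f(x^k)-\nabla f(x^k)^Td}{\|d\|^2},$$

so that $|\psi|\leqslant L/2$. Set $\zeta=1/(1+\eta_2)$ if $\nabla f(x^k)=0$, and $\zeta=1$ otherwise. The last coordinate vector $e$ is orthogonal to $d$ and to $\nabla f(x^k)$. Define

$$g^k=\nabla f(x^k)+\zeta\psi d+\frac{\Delta_k}{\alpha}e,\qquad G_k=I-\frac{dd^T}{\|d\|^2}+\frac{g^k(g^k)^T}{\zeta r}.$$

For both values of $\zeta$ we have $(g^k)^Td=-\zeta r$. Hence $G_k$ is positive definite, $G_kd=-g^k$, and

$$\frac{\|g^k\|^2}{\zeta r}\leqslant\|G_k\|\leqslant1+\frac{\|g^k\|^2}{\zeta r}.$$

The definition of $g^k$ and this upper bound give (14).

Since $\pi_k=\|g^k\|\geqslant e^Tg^k=\Delta_k/\alpha$, Step 3 is executed. The unique solution of (3) is $d$, and

$$Q_k(0)-Q_k(d)=\frac{\zeta r}{2}\geqslant\frac{\pi_k^2}{2\|G_k\|},$$

which implies (4). Finally, $\gamma_k=2/\zeta\geqslant2>\eta_1$, and $\gamma_k>\eta_2$ when $\nabla f(x^k)=0$. The remaining claims follow from Step 3. □

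Our runs are assembled from three kinds of moves.

**Lemma 4.3.** *There is a constant $c_7\geqslant1$ such that, from the iterate $p(t)$ with radius $\Delta$, each move below can be carried out with positive definite models satisfying $\|g^k-\nabla f(x^k)\|\leqslant c_5\Delta_k$.*

(i) *A **reduction** is one iteration, with $\|G_k\|=1$, that keeps the iterate and multiplies the radius by $\tau_1$.*

(ii) *A **slide** of length $\ell\in(0,\Delta]$ requires $A\ell^2\leqslant t$. It is one iteration, with $\|G_k\|\leqslant c_7\Delta^2/\ell^2$, that ends at some $p(t')$ with $t-A\ell^2\leqslant t'<t$. The radius is unchanged if $\ell<\Delta$ and is multiplied by $\tau_2$ if $\ell=\Delta$.*

(iii) *An **excursion** with parameter $\sigma>0$ requires $3\sigma\leqslant t$ and $\Delta\leqslant1$. It consists of finitely many iterations, with $\|G_k\|\leqslant c_7/(\sigma\Delta)$, that keep the radius, visit a point of $D$ with $s=1$, and end at $p(t-3\sigma)$.*

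**Proof.** (i) Take $g^k=0$ and $G_k=I$.

(ii) By (13), $\|p(t-A\ell^2)-p(t)\|\geqslant\ell$. By continuity, $\|p(t')-p(t)\|=\ell$ for some $t'\in[t-A\ell^2,t)$. Again by (13), $t-t'\geqslant\ell^2/A$. Lemma 4.2 applies and gives $\|G_k\|\leqslant(1+c_6A)\Delta^2/\ell^2$.

(iii) Let $B\geqslant1$ bound both the diameter of $D$ and $\|\nabla f\|$ on $D$. Put $t'=t-3\sigma$ and $N=\lfloor B/\Delta\rfloor+1$, so that $B/N<\Delta\leqslant2B/N$. Consider the polygonal path

$$p(t)\ \to\ (\xi(t),1,t-\sigma,0)\ \to\ (\xi(t'),1,t-2\sigma,0)\ \to\ p(t').$$

Divide each segment into $N$ equal steps. All of them lie in $D$ and are shorter than $\Delta$.

The first segment consists of the points $(\xi(t),s,t-\sigma s,0)$, where $f=t-\sigma s^2$. The third consists of the points $(\xi(t'),s,t'+\sigma s,0)$, where $f=t'+\sigma s^2$, and is traversed with $s$ decreasing. On both, (12) gives $\|\nabla f\|^2=(1+\sigma^2)s^2\leqslant2s^2$. Thus a step between the values $s=(i-1)/N$ and $s=i/N$, where $1\leqslant i\leqslant N$, has

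$$r=\frac{\sigma(2i-1)}{N^2}\geqslant\frac{\sigma i}{N^2},\qquad\|\nabla f(x^k)\|^2+\Delta^2\leqslant\frac{2i^2+4B^2}{N^2}\leqslant\frac{6B^2i^2}{N^2}.$$

On the second segment $f=w$, so $r=\sigma/N$ and $\|\nabla f(x^k)\|^2+\Delta^2\leqslant2B^2$.

For every step, the quotient in (14) is therefore at most $6B^2N/\sigma\leqslant12B^3/(\sigma\Delta)$. Since $\sigma\Delta\leqslant1$, Lemma 4.2 gives $\|G_k\|\leqslant(1+12c_6B^3)/(\sigma\Delta)$. We may take $c_7=1+c_6\max\{A,12B^3\}$. □

An excursion with small $\sigma$ uses little decrease but needs large Hessians. Slides let the iteration counter advance until such Hessians are permitted.

**Lemma 4.4.** *For the function $f$ in (12) and $\kappa=\infty$, in each case below there are a constant $C$ and a bounded run that has a nonstationary accumulation point. Its models are positive definite and satisfy H4 and the stated bound.*

(i) *If $\tau_2>1$ and $\mu_k\to\infty$, the bound is $\|G_k\|\leqslant C\mu_k$.*

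(ii) *If $\limsup_{k\to\infty}\mu_k/k^{1/3}=\infty$, the bound is $\|G_k\|\leqslant C\big(\mu_k+\min\{(k+1)^{1/3},1/\Delta_k\}\big)$.*

(iii) *If $\varphi$ is a positive function with $\varphi(t)\to\infty$ as $t\to0$, the bound is $\|G_k\|\leqslant C\big(1+\varphi(\Delta_k)/\Delta_k\big)$.*

*In (ii) and (iii) the radius is never enlarged.*

**Proof.** The run starts at $p(1)$ and is divided into stages. Each stage has a parameter $\sigma\in(0,\tau_2^{-2}]$, consists of finitely many moves, and ends with an excursion with parameter $\sigma$. We charge $A\ell^2$ for a slide of length $\ell$ and $3\sigma$ for an excursion. We first describe one stage, assuming that $t$ is at least the charge whenever a move is made.

(i) Choose $K\geqslant1$ with $\mu_K\geqslant\sigma^{-3/2}$. Make reductions until the radius satisfies $\Delta^2<\sigma/K$, and then make $K$ slides of length $\Delta/2$. Their total charge is at most $A\sigma$.

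Next, make slides of length equal to the current radius as long as that radius is below $\sqrt\sigma$. Their lengths grow by the factor $\tau_2$, so their total charge is at most $A\sigma/(1-\tau_2^{-2})$. All moves so far have $\|G_k\|\leqslant4c_7$.

The radius now lies in $[\sqrt\sigma,\tau_2\sqrt\sigma]\subset(0,1]$, and the iteration counter is at least $K$. During the closing excursion,

$$\|G_k\|\leqslant c_7\sigma^{-3/2}\leqslant c_7\mu_K\leqslant c_7\mu_k.$$

(ii) Choose $K\geqslant1$ such that $\rho=\sigma^{1/2}K^{-1/3}$ is smaller than the current radius and

$$\mu_K\geqslant\frac{K^{1/3}}{\tau_1\sigma^{3/2}}.$$

Make reductions until the radius $\Delta$ lies in $(\tau_1\rho,\rho]$. Then make $K$ slides, the $i$-th of length $\Delta/(2i^{1/6})$. Their total charge is

$$\frac{A\Delta^2}{4}\sum_{i=1}^Ki^{-1/3}\leqslant A\rho^2K^{2/3}=A\sigma.$$

If the $i$-th slide is iteration $k$, then $i\leqslant k+1$ and $i^{1/3}\leqslant K^{1/3}\leqslant1/\Delta$. Hence

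$$\|G_k\|\leqslant4c_7i^{1/3}\leqslant4c_7\min\{(k+1)^{1/3},1/\Delta_k\}.$$

During the closing excursion we have $k\geqslant K$, and so

$$\|G_k\|\leqslant\frac{c_7}{\sigma\tau_1\rho}=\frac{c_7K^{1/3}}{\tau_1\sigma^{3/2}}\leqslant c_7\mu_k.$$

(iii) Make reductions until $\Delta\leqslant1$ and $\varphi(\Delta)\geqslant1/\sigma$. The excursion then has $\|G_k\|\leqslant c_7\varphi(\Delta)/\Delta$.

In every case the total charge of a stage is at most $C_0\sigma$, with $C_0\geqslant3$ independent of the stage. Give stage $j=1,2,\dots$ the parameter $\sigma_j=2^{-j}/(C_0\tau_2^2)$. All charges then add up to at most $1$. Since $t$ starts at $1$ and each move lowers it by at most its charge, $t$ is always large enough for the next move.

The run is thus well defined, stays in $D$, and satisfies the stated bound with $C=4c_7$. It visits the compact set $\{x\in D\mid s=1\}$ infinitely often, so it has an accumulation point there. By (12), this point is not stationary. □

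By part (ii), if $\mu_k/k^{1/3}\to\infty$, however slowly, convergence can fail under the plain bound $\|G_k\|=O(\mu_k)$. Part (iii) shows that the term $1/\Delta_k$ in A3 cannot be multiplied by any factor that tends to infinity as the radius tends to zero. Lemma 4.1(ii) shows that $\omega$ in A3 cannot be replaced by a positive constant, however small.

We can now state the characterization announced in the introduction.

**Theorem 4.5.** *Fix the parameters of Algorithm 1, a constant $c_1\in(0,1/2]$ and a nondecreasing sequence $\mu_k\geqslant1$. Consider the following property: for every problem (1), in any dimension, and every run satisfying A1–A4, all accumulation points are stationary.*

(i) *If $\kappa=\infty$ and $\tau_2>1$, the property holds if and only if $(\mu_k)$ is bounded.*

(ii) *If $\kappa=\infty$ and $\tau_2=1$, it holds if and only if $\mu_k=O(k^{1/3})$.*

(iii) *If $\kappa<\infty$, it holds if and only if $\sum_k1/\mu_k=\infty$.*

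*The conditions remain necessary if one also requires H1, H2, H4, positive definite models and exact solutions of the subproblems.*

**Proof.** Sufficiency is Theorem 3.6(i), with A5(a), A5(b) and A5(c), respectively. If the stated condition fails, then Lemma 4.4(i), Lemma 4.4(ii) or Lemma 4.1(i), respectively, gives a run with a nonstationary accumulation point. These runs use exact steps and satisfy H1, H2 and H4, hence A1, A2 and A4. Their Hessians are positive definite with $\|G_k\|\leqslant C(\mu_k+1/\Delta_k)$, so A3 holds as well. □

## 5. Conclusions

For the algorithm of [3], stationarity of all accumulation points requires neither a positive acceptance threshold, nor a Lipschitz gradient, nor bounded model Hessians. Within the class defined by A1–A4, the admissible growth of the Hessians with the iteration counter depends on how the radius is managed. No growth of $\mu_k$ to infinity is admissible when $\tau_2>1$, and growth of order $k^{1/3}$ is the limit when $\tau_2=1$. With the added test $\Delta_k\leqslant\kappa/\mu_k$, Powell's condition is necessary and sufficient.

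These are asymptotic worst-case statements, and they give no new complexity bound. The examples of Lemma 4.4 use the gradient errors that H4 permits and an objective of class $C^{1,1}$. We have not determined whether smoother objectives, or particular interpolation schemes, admit faster growth.

## References

[1] P. Assouad, Plongements lipschitziens dans $\mathbb R^n$, Bulletin de la Société Mathématique de France 111 (1983) 429–448.

[2] Y. Chen, W. Hare, A. Wiebe, CLARSTA: A random subspace trust-region algorithm for convex-constrained derivative-free optimization, arXiv:2506.20335, 2025.

[3] P.D. Conejo, E.W. Karas, L.G. Pedroso, A.A. Ribeiro, M. Sachine, Global convergence of trust-region algorithms for convex constrained minimization without derivatives, Applied Mathematics and Computation 220 (2013) 324–330.

[4] A.R. Conn, N.I.M. Gould, A. Sartenaer, Ph.L. Toint, Global convergence of a class of trust region algorithms for optimization using inexact projections on convex constraints, SIAM Journal on Optimization 3 (1993) 164–221.

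[5] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[6] A.R. Conn, K. Scheinberg, L.N. Vicente, Global convergence of general derivative-free trust-region algorithms to first- and second-order critical points, SIAM Journal on Optimization 20 (2009) 387–415.

[7] D. Davar, G.N. Grapiglia, A finite-difference trust-region method for convexly constrained smooth optimization, arXiv:2510.17366, 2025.

[8] F. Demirci, L. Sabug Jr., U. Fasel, E.C. Kerrigan, Quadratic envelope search for evaluation-efficient derivative-free optimization, arXiv:2611.38216, 2026.

[9] Y. Diouane, M.L. Habiboullah, D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, Les Cahiers du GERAD G-2024-43, 2024.

[10] M. Hough, L. Roberts, Model-based derivative-free methods for convex-constrained optimization, SIAM Journal on Optimization 32 (2022) 2552–2579.

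[11] G. Liuzzi, S. Lucidi, F. Rinaldi, L.N. Vicente, Trust-region methods for the derivative-free optimization of nonsmooth black-box functions, SIAM Journal on Optimization 29 (2019) 3012–3035.

[12] M.J.D. Powell, Convergence properties of a class of minimization algorithms, in: O.L. Mangasarian, R.R. Meyer, S.M. Robinson (Eds.), Nonlinear Programming 2, Academic Press, New York, 1975, pp. 1–27.

[13] M.J.D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Mathematical Programming 29 (1984) 297–303.

[14] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[15] L. Roberts, Model construction for convex-constrained derivative-free optimization, arXiv:2403.14960, 2024.

[16] G.A. Shultz, R.B. Schnabel, R.H. Byrd, A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, SIAM Journal on Numerical Analysis 22 (1985) 47–67.

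[17] E.M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, Princeton, 1970.

[18] Ph.L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, IMA Journal of Numerical Analysis 8 (1988) 231–252.

[19] H. Whitney, A function not constant on a connected set of critical points, Duke Mathematical Journal 1 (1935) 514–517.

[20] Y. Yuan, An example of non-convergence of trust region algorithms, in: Y. Yuan (Ed.), Advances in Nonlinear Programming, Kluwer, Dordrecht, 1998, pp. 205–215.
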